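\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{d-1}}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathbb I}

\title{On what extreme spatial quantiles determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{spatial}, or \emph{geometric}, quantiles $\mu_{\alpha,u}(P)$ characterize a probability measure $P$ on $\R^d$. Several works have asked how much of $P$ can be read from the extreme ones, for which $\alpha$ is close to one, and have computed limits, bounds and the first terms of expansions. We answer this question for every $d\geq2$ and with no assumption on $P$, so that empirical measures are covered. If $P$ is carried by the zero set of a nonzero nonnegative polynomial of degree at most $d$, then its extreme quantiles determine it among all probability measures. Otherwise, the distributions having exactly the same extreme quantiles as $P$ are dense in total variation in an explicit set, which contains every distribution with the same moments as $P$ up to order $d$. It follows that all samples of size $n$ are determined by their extreme quantiles if and only if $n<\binom{d+\lfloor d/2\rfloor}{d}$. The tail of $P$ is determined when $d$ is odd. When $d$ is even, extreme quantiles separate any two distributions with finite moments of all orders, but in general they fix the mass beyond radius $r$ only up to $O(r^{-d-1})$. For instance, the bivariate normal shares its extreme quantiles with a distribution of tail index three. We also identify the information contained in the expansions of every order, and we transfer the results to spatial depth.
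\end{abstract}

\section{Introduction}
\label{sec:intro}

Among the many notions of quantile proposed for $\R^d$, the \emph{spatial} (or \emph{geometric}) quantiles of Chaudhuri \cite{Cha} have the merit of existing for every probability measure and of characterizing it \cite{Kol}. This paper asks what remains of that characterization when only the extreme quantiles are known. Throughout, $d\geq 2$ and $\Sp$ is the unit sphere of $\R^d$.

\begin{definition}
For a probability measure $P$ on $\R^d$, let
$$
g_P(\mu):=\int_{\R^d}\big\{\|z-\mu\|-\|z\|\big\}\,dP(z).
$$
Given $\alpha\in[0,1)$ and $u\in\Sp$, any minimizer $\mu_{\alpha,u}(P)$ of $\mu\mapsto g_P(\mu)-\alpha u'\mu$ is called a \emph{spatial quantile} of $P$ with order $\alpha$ and direction $u$. Two probability measures have \emph{the same extreme quantiles} if, for some $\alpha_0<1$, their sets of quantiles coincide for all $\alpha\in(\alpha_0,1)$ and all $u\in\Sp$. We write $\E(P)$ for the set of probability measures that have the same extreme quantiles as $P$.
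\end{definition}

Every limit, rate or expansion of $\mu_{\alpha,u}(P)$ as $\alpha\to1$ is common to all members of $\E(P)$. Describing $\E(P)$ therefore tells exactly what can be learnt from extreme quantiles, by any method.

The study of these quantiles was initiated by Girard and Stupfler. They showed in \cite{GS17} that $\mu_{\alpha,u}(P)$ goes to infinity in direction $u$, even when $P$ has bounded support, and that
$$
(1-\alpha)\|\mu_{\alpha,u}(P)\|^2\to\tfrac12({\rm tr}\,\Sigma-u'\Sigma u)
$$
when $P$ has a covariance matrix $\Sigma$. To first order the tail then plays no role, whereas the tail index does govern the rate for regularly varying distributions with infinite variance \cite{GS15}. Paindaveine and Virta \cite{PV} proved divergence in direction $u$ without assuming that $P$ is non-atomic. Even a finite sample thus has a whole family of extreme quantiles lying far outside the data, and one may wonder what these say about the sample. More recently, Singha, Kratz and Vadlamani \cite{SKV23,SKV26} put forward the question of whether extreme quantiles characterize the tail of $P$. They obtained bounds that need no moments, and they carried the above expansion to the term involving third moments, with the aim of separating distributions through higher-order terms. As far as we know, $\E(P)$ has not been described before.

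Our goal is to describe it for an arbitrary $P$. We start from the result of Konen \cite{Kon} that $P$ is a constant multiple of $(-\Delta)^{(d+1)/2}g_P$, an equation that is local for odd $d$ and nonlocal for even $d$. This equation is linear, and it leaves room for many signed perturbations of $P$ that do not affect $g_P$ near infinity. The difficulty is to decide which of them preserve positivity. The answer turns out to be an algebraic condition on the support of $P$, and it is the same for both parities of $d$, although the proofs differ. Section~\ref{sec:results} presents this dichotomy, together with results on samples, tails, asymptotic expansions and spatial depth. Section~\ref{sec:proofs} contains the proofs.

\section{Results}
\label{sec:results}

Let $\N_k$ be the cone of polynomials on $\R^d$ that have degree at most $k$ and are nonnegative everywhere. We call $P$ \emph{$k$-degenerate} if $P[\{p=0\}]=1$ for some $p\in\N_k\setminus\{0\}$. Integrals of nonnegative functions are allowed to be infinite. Our main result is the following.

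\begin{theorem}
\label{ThMain}
Let $P$ be any probability measure on $\R^d$. (i) If $P$ is $d$-degenerate, then $\E(P)=\{P\}$. (ii) If $P$ is not $d$-degenerate, then $\E(P)$ is uncountable, and its closure, both in total variation and for weak convergence, is the set $\D(P)$ of all probability measures $Q$ such that
$$
\int p\,dQ\leq\int p\,dP\qquad\text{for every }p\in\N_d .
$$
\end{theorem}

Thus $P$ is determined by its extreme quantiles if and only if it is $d$-degenerate. For $d=2$ or $3$, this means that $P$ is concentrated on a hyperplane. In general, every distribution on an algebraic hypersurface of degree at most $d/2$ qualifies. For example, when $d\geq4$, all distributions on a sphere are determined by their extreme quantiles, while the uniform distributions on $\mathcal S^1$ and $\mathcal S^2$ are not.

Part~(ii) says that in all other cases extreme quantiles identify the moments up to order $d$ and, up to an arbitrarily small error in total variation, nothing more. Indeed, suppose that $P$ has finite moments of order $d$. We will see that all members of $\E(P)$ share these moments, and any distribution sharing them belongs to $\D(P)$. Hence, for every Borel set $A$, the best bounds on $P[A]$ that can be deduced from all extreme quantiles of $P$ are just the Chebyshev-type bounds given by its moments up to order $d$.

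Two special cases show how large $\D(P)$ is. If $d=2$ or $3$ and $P$ has covariance matrix $\Sigma_P$, then $\D(P)$ consists of all $Q$ with the same mean as $P$ and with $\Sigma_P-\Sigma_Q$ positive semidefinite. In the plane, the first-order phenomenon found in \cite{GS17} is therefore not cured by going to higher orders: \emph{every} distribution with mean zero and identity covariance is arbitrarily close to one having exactly the extreme quantiles of the standard normal. Next, if $P$ is spherically symmetric with infinite variance, in any dimension, then $\int p\,dP=\infty$ for every nonconstant $p\in\N_d$. In that case $\E(P)$ is dense in the set of all probability measures.

In the sample case that motivated \cite{PV}, Theorem~\ref{ThMain} gives a sharp threshold.

\begin{corollary}
\label{CorSample}
Let $n_d:=\binom{d+\lfloor d/2\rfloor}{d}$, and let $P_n$ be the empirical measure of $z_1,\ldots,z_n\in\R^d$. Then $\E(P_n)=\{P_n\}$ for every choice of $z_1,\ldots,z_n$ if and only if $n<n_d$. If the $z_i$ are drawn independently from a density and $n\geq\binom{2d}{d}$, then almost surely $\E(P_n)\neq\{P_n\}$.
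\end{corollary}

For $d=2,3,4,5,10$, one has $n_d=3,4,15,21,3003$. Of the four planar samples displayed in \cite{PV}, only the collinear one is determined by its extreme quantiles. In dimension twenty, on the other hand, every sample of at most thirty million points is.

We turn to the tail of $P$, for which the parity of $d$ matters. When $d$ is odd, we call a polynomial $p$ \emph{polyharmonic} if $\Delta^{(d+1)/2}p=0$. We write $|\sigma|$ for the total variation measure of a signed measure $\sigma$.

\begin{theorem}
\label{ThTail}
Let $P$ and $Q$ be probability measures on $\R^d$.

(i) Let $d$ be odd. Then $Q\in\E(P)$ if and only if $Q-P$ has compact support and $\int p\,d(Q-P)=0$ for every polyharmonic polynomial $p$.

(ii) Let $d$ be even and $Q\in\E(P)\setminus\{P\}$. Then there are an integer $k\geq d+1$ and a constant $c>0$ such that $|Q-P|[\|z\|>r]\sim cr^{-k}$ as $r\to\infty$.

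(iii) Let $d$ be even, let $k\geq d+1$ be an integer, and assume that $P[\|z\|>r]=o(r^{-k})$. Then some $Q\in\E(P)$ satisfies $Q[\|z\|>r]\sim cr^{-k}$ with $c>0$ if and only if $k$ is odd and $P$ is not $(k-1)$-degenerate.
\end{theorem}

This settles the question of tail identification. For odd $d$, any two members of $\E(P)$ agree outside some ball, which is the locality observed in \cite{Kon}. For even $d$, there is a threshold at tail index $d+1$. If $r^{d+1}P[\|z\|>r]\to\infty$, then $|Q-P|[\|z\|>r]=o(P[\|z\|>r])$ for all $Q\in\E(P)$, so that the tail index and the spectral measure are identified whenever they exist. If instead $r^{d+1}P[\|z\|>r]\to0$ and $P$ is not $d$-degenerate, then $\E(P)$ contains a distribution with tail index $d+1$. For the bivariate normal, the tail indices of the other members of $\E(P)$ are exactly $3,5,7,\ldots$ In this example, the quantiles can even be made to agree for all $\alpha\geq\alpha_0$, with any prescribed $\alpha_0>0$ (see the remark after the proof of Lemma~\ref{LemSweep}).

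Among light-tailed distributions, the roles of the two parities are reversed. For even $d$, Part~(ii) shows that two distributions with finite moments of all orders and the same extreme quantiles are equal, whether or not they are determined by their moments. For bounded supports, this is in the spirit of the uniqueness theorem of M.~Riesz \cite{Rie} for potentials. Nothing similar holds for odd $d$. In $\R^3$, for example, every bounded spherically symmetric random vector $Z$ has extreme quantiles $\{{\rm E}\|Z\|^2/(3(1-\alpha))\}^{1/2}u$.

The next result identifies what the expansions begun in \cite{GS17,SKV23,SKV26} contain at each order.

\begin{theorem}
\label{ThOrder}
Let $k\geq3$ be an integer. Let $P$ and $Q$ have finite moments of order $k$, neither being concentrated on a line. Then
\begin{equation}
\label{contact}
\sup_{u\in\Sp}\|\mu_{\alpha,u}(P)-\mu_{\alpha,u}(Q)\|=o\big((1-\alpha)^{(k-3)/2}\big)\qquad\text{as }\alpha\to1
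\end{equation}
if and only if $\int p\,dP=\int p\,dQ$ for all polynomials $p$ of degree at most $k$ (when $d$ is even), or for all polyharmonic polynomials $p$ of degree at most $k$ (when $d$ is odd).
\end{theorem}

In even dimension, the expansion thus reveals the moments one order after another. In odd dimension, it misses part of them at every order from $d+1$ onwards. In $\R^3$, no term reveals ${\rm E}\|Z\|^4$.

Finally, one often records only the quantile contours, without the directions $u$. This amounts to recording the \emph{spatial depth} $1-\|F_P(x)\|$, where
$$
F_P(x):=\int S(x-z)\,dP(z),\qquad S(x):=x/\|x\|\ \text{ for }x\neq0,\qquad S(0):=0 .
$$
Characterization of $P$ by its whole depth function is established in \cite{GK}. The extreme part of this function carries the same information as the extreme quantiles, except for the mean.

\begin{theorem}
\label{ThDepth}
Let $P$ and $Q$ have finite first moments. Then $Q\in\E(P)$ if and only if $P$ and $Q$ have the same mean and their spatial depths agree outside a compact set.
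\end{theorem}

Among distributions with a given mean, the previous results therefore apply to extreme depth contours too. In particular, for even $d$, the mean and the depth outside an arbitrarily large ball characterize a distribution among those with finite moments of all orders. The mean cannot be omitted, since $t\delta_a+(1-t)\delta_b$ and $(1-t)\delta_a+t\delta_b$ have the same depth outside $\{a,b\}$.

\section{Proofs}
\label{sec:proofs}

We write $B_r$ for the closed ball of radius $r$ centred at the origin, and we identify integrable functions with signed measures. The function $g_P$ is convex and Lipschitz, with subdifferential
\begin{equation}
\label{subdiff}
\partial g_P(x)=F_P(x)+P[\{x\}]B_1 ,
\end{equation}
and $x$ is a quantile with order $\alpha$ and direction $u$ if and only if $\alpha u\in\partial g_P(x)$. The elementary inequality
\begin{equation}
\label{sign}
\|S(x-z)-S(x)\|\leq2\min(1,\|z\|/\|x\|),\qquad x\neq0,
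\end{equation}
shows that $\|F_P(x)\|\to1$ as $\|x\|\to\infty$. We will use the following facts from Theorems~1 and~2 of \cite{PV}: quantiles always exist and, if $P$ is not concentrated on a line, they are unique and $\inf_u\|\mu_{\alpha,u}(P)\|\to\infty$ as $\alpha\to1$.

The definition of $g_\sigma$ makes sense for any finite signed measure $\sigma$. We call $\sigma$ \emph{invisible} if $g_\sigma$ is constant outside a compact set. The first five lemmas describe invisible measures, relate them to $\E(P)$ and give Theorem~\ref{ThMain}(i). The next three construct the measures needed for Theorem~\ref{ThMain}(ii).

Let $\hat\sigma(\xi):=\int e^{-i\xi'z}d\sigma(z)$, and let $\Lambda:=(-\Delta)^{(d+1)/2}$ be the Fourier multiplier with symbol $\|\xi\|^{d+1}$. Its convolution kernel is a rotation-invariant distribution, homogeneous of degree $-2d-1$, so it equals $b\|x\|^{-2d-1}$ away from the origin for some constant $b$. One has $b=0$ if and only if the symbol is a polynomial, that is, if and only if $d$ is odd. Consequently, $\Lambda\varphi$ is smooth and $O(\|x\|^{-2d-1})$ for any Schwartz function $\varphi$. Moreover, if $h$ is integrable with compact support, then
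\begin{equation}
\label{outside}
\Lambda h(x)=b\int\|x-y\|^{-2d-1}h(y)\,dy\qquad\text{outside the support of }h .
\end{equation}
The first lemma is a version of the equation in \cite{Kon}, with a short proof of the form that we need.

\begin{lemma}
\label{LemFourier}
There is $a>0$, depending only on $d$, such that the following holds. (i) The Fourier transform of $\|x\|$ equals $-a\|\xi\|^{-d-1}$ on $\R^d\setminus\{0\}$. (ii) A finite signed measure $\sigma$ is invisible if and only if $\sigma=\Lambda h$ for some integrable $h$ with compact support. In that case $g_\sigma+ah$ is constant almost everywhere.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemFourier}]
By homogeneity and rotation invariance, $\|x\|=\kappa\int(1-\cos\xi'x)\|\xi\|^{-d-1}d\xi$ for some $\kappa>0$. Let $\varphi$ be a real Schwartz function. Since $\int\Lambda\varphi=0$ and $(1+\|x\|)\Lambda\varphi(x)$ is integrable, Fubini's theorem gives
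$$
\int\|x-z\|\Lambda\varphi(x)\,dx=-\kappa\int{\rm Re}\big(e^{i\xi'z}\hat\varphi(\xi)\big)\,d\xi=-a\varphi(z),\qquad a:=(2\pi)^d\kappa .
$$
The resulting identity extends to complex $\varphi$ by linearity. Every Schwartz function whose Fourier transform vanishes near the origin is of the form $\Lambda\varphi$, so (i) follows by taking $z=0$. Since $|\|z-x\|-\|z\||\leq\|x\|$, a second application of Fubini's theorem gives
$$
\int g_\sigma\,\Lambda\varphi\,dx=-a\int\varphi\,d\sigma .
$$
If $\sigma$ is invisible, write $g_\sigma=c-ah$ with $c$ constant and $h$ compactly supported. The last identity then reads $\sigma=\Lambda h$. Conversely, if $\sigma=\Lambda h$, then $g_\sigma+ah$ annihilates every $\Lambda\varphi$. Its Fourier transform is therefore supported at the origin, so it is a polynomial. By dominated convergence, $g_\sigma(x)/\|x\|\to\sigma[\R^d]=\hat\sigma(0)=0$ as $\|x\|\to\infty$, and the polynomial is constant.
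\end{proof}

In particular, invisible measures have total mass zero. They form a vector space that is stable under dilations and under convolution with compactly supported finite signed measures.

\begin{lemma}
\label{LemParity}
Let $H$ be a nonzero homogeneous polynomial. If $d$ is even, then neither $H(\partial)\|x\|$ nor $H(\partial)\|x\|^{-2d-1}$ vanishes identically on $\R^d\setminus\{0\}$. If $d$ is odd and $H(\partial)\|x\|$ vanishes identically there, then $\|\xi\|^{d+1}$ divides $H(\xi)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemParity}]
A distribution supported at the origin has a polynomial Fourier transform. If $H(\partial)\|x\|$ vanishes off the origin, Lemma~\ref{LemFourier}(i) thus shows that $H(\xi)\|\xi\|^{-d-1}$ is a polynomial. This proves the claim for odd $d$. For even $d$ we have $b\neq0$, and the vanishing of $H(\partial)\|x\|^{-2d-1}$ would similarly make $H(\xi)\|\xi\|^{d+1}$ a polynomial. But for even $d$ the functions $H(\xi)\|\xi\|^{\pm(d+1)}$ are not polynomials, because their parity is opposite to that of their degree of homogeneity.
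\end{proof}

Below, we denote by
$$
T_j(x,z):=\frac{1}{j!}(-z'\nabla_x)^j\|x\|,\qquad x\neq0,
$$
the term of degree $j$ in the Taylor series of $z\mapsto\|x-z\|$ at $z=0$. It is homogeneous of degree $1-j$ in $x$. For odd $d$, each $T_j(x,\cdot)$ is polyharmonic, because $\Delta^{(d+1)/2}\|x\|=0$ off the origin.

\begin{lemma}
\label{LemStructure}
Let $\sigma$ be a finite signed measure. (i) If $d$ is odd, then $\sigma$ is invisible if and only if it has compact support and annihilates all polyharmonic polynomials. (ii) If $d$ is even and $\sigma\neq0$ is invisible, then there is an integer $k\geq d+1$ such that, outside a ball, $\sigma$ has a density of the form
$$
w(x)+O(\|x\|^{-d-k-1}),
$$
where $w\not\equiv0$ is continuous off the origin, is homogeneous of degree $-d-k$, and satisfies $w(-x)=(-1)^{k+1}w(x)$. The moments of $\sigma$ of order less than $k$ exist and vanish. (iii) For any $d$, the moments of order at most $d$ of an invisible measure exist and vanish.
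\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemStructure}]
(i) Here $\Lambda$ is a differential operator, so necessity follows from Lemma~\ref{LemFourier}(ii). For the converse, let $\|x\|$ be large. Then $\sum_jT_j(x,z)$ converges to $\|x-z\|$ uniformly on the support of $\sigma$, and each term has integral zero. Hence $g_\sigma(x)=-\int\|z\|\,d\sigma(z)$.

(ii) Write $\sigma=\Lambda h$. Since $h\neq0$ has compact support, it has a nonzero moment. Let $j$ be the lowest order of such a moment, let $k:=d+1+j$, and put $H(\xi):=\int(-y'\xi)^jh(y)\,dy/j!$. A Taylor expansion in (\ref{outside}) gives the stated density with $w=bH(\partial)\|x\|^{-2d-1}$. This function has parity $(-1)^j=(-1)^{k+1}$, and it is nonzero by Lemma~\ref{LemParity}. It follows that $|\sigma|$ has finite moments of order $k-1$. Since $\hat\sigma(\xi)=\|\xi\|^{d+1}\hat h(\xi)=O(\|\xi\|^k)$ at the origin, the moments of $\sigma$ of order less than $k$ vanish.

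(iii) This follows from (i) and (ii), since polynomials of degree at most $d$ are polyharmonic when $d$ is odd.
\end{proof}

For odd $d$, the next proof uses a Fischer decomposition due to Render \cite{Ren}, which extends a theorem of Brelot and Choquet. We recall its short proof. Closely related uniqueness results for measures with algebraic support are in \cite{KR}.

\begin{lemma}
\label{LemRigid}
Let $P$ and $Q$ be probability measures. If $P$ is $d$-degenerate and $Q-P$ is invisible, then $Q=P$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemRigid}]
Let $p\in\N_d\setminus\{0\}$ vanish $P$-almost everywhere. By Lemma~\ref{LemStructure}(iii), $\int p\,dQ=0$. Since $p$ and $Q$ are nonnegative, $\sigma:=Q-P$ is carried by $\{p=0\}$, which is a Lebesgue null set. For even $d$, Lemma~\ref{LemStructure}(ii) then forces $\sigma=0$.

Let $d$ be odd. The degree of $p$ is an even number $2l$, with $2\leq 2l\leq d-1$, and its leading form $p_0$ is nonnegative. We claim that $q\mapsto\Delta^l(pq)$ is injective on polynomials. Suppose that $\Delta^l(pq)=0$, where $q\neq0$ has degree $s$ and leading form $q_0$. Then $\Delta^l(p_0q_0)=0$. There is a unique decomposition $p_0q_0=\sum_i\|z\|^{2i}Y_i$, with $Y_i$ harmonic and homogeneous of degree $s+2l-2i$. For $i\geq1$, $\Delta(\|z\|^{2i}Y_i)$ is a positive multiple of $\|z\|^{2i-2}Y_i$, so $Y_i=0$ for all $i\geq l$. The remaining $Y_i$ have degree larger than $s$ and are therefore orthogonal to $q_0$ on $\Sp$. Hence $\int_{\Sp}p_0q_0^2=0$, which is impossible. This proves the claim.

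For each $s$, the map $q\mapsto\Delta^l(pq)$ sends the polynomials of degree at most $s$ into themselves, so it is also onto. Given any polynomial $f$, choose $q$ with $\Delta^l(f-pq)=0$. Then $f-pq$ is polyharmonic, and Lemma~\ref{LemStructure}(i) gives $\int f\,d\sigma=\int(f-pq)\,d\sigma=0$. Since $\sigma$ has compact support, $\sigma=0$.
\end{proof}

\begin{lemma}
\label{LemEquiv}
For probability measures $P$ and $Q$, one has $Q\in\E(P)$ if and only if $Q-P$ is invisible.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemEquiv}]
Let $Q\in\E(P)$, with threshold $\alpha_0$. All quantiles of a Dirac measure are equal to its atom, so $P=Q$ if both are Dirac measures. By symmetry, we may then assume that the support of $P$ contains two points. If $x$ is off the line through these points, then $S(x-z)$ is not $P$-almost surely constant, so $\|F_P(x)\|<1$. If moreover $\|x\|>R$ with $R$ large enough, then $F_P(x)=\alpha u$ for some $\alpha\in(\alpha_0,1)$ and $u\in\Sp$. Thus $x$ is a quantile with order $\alpha$ and direction $u$ for $P$, hence also for $Q$. Unless $x$ is an atom of $Q$, this means that $F_Q(x)=F_P(x)$. The Lipschitz function $g_Q-g_P$ therefore has zero gradient almost everywhere on the connected open set $\R^d\setminus B_R$, and it is constant there.

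Conversely, let $g_Q-g_P$ be constant outside $B_R$. A measure concentrated on a line is $d$-degenerate, so if $P$ or $Q$ is of this type, then $P=Q$ by Lemma~\ref{LemRigid}. Otherwise, quantiles are unique and, for $\alpha$ close to one, $\mu_{\alpha,u}(P)\notin B_R$ for all $u$. The subdifferentials of $g_P$ and $g_Q$ agree at such a point, whence $\mu_{\alpha,u}(Q)=\mu_{\alpha,u}(P)$.
\end{proof}

We now construct members of $\E(P)$. The plan is to replace part of $P$ by another measure with the same low-order moments, and then to cancel the effect of this change on $g_P$ near infinity. The cancellation is done by a signed density spread over a large scale $R$. This density is so small that a further invisible measure restores positivity.

\begin{lemma}
\label{LemKernel}
There is a smooth function $K$ such that $\delta_0-K$ is invisible and
$$
|\partial^\beta K(x)|\leq C_\beta(1+\|x\|)^{-2d-1-|\beta|}
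$$
for every multi-index $\beta$. If $d$ is odd, then $K$ is supported in $B_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemKernel}]
Let $\chi$ be smooth, supported in $B_1$ and equal to one near the origin. Put $h(x):=-a^{-1}\chi(x)\|x\|$, and define $K:=\delta_0-\Lambda h$ as a tempered distribution. Then $\hat K=1-\|\xi\|^{d+1}\hat h$ is continuous. By Lemma~\ref{LemFourier}(i), it equals $-a^{-1}\|\xi\|^{d+1}\hat G$ off the origin, where $G(x):=(1-\chi(x))\|x\|$. The function $G$ is smooth, and $\Delta^lG$ is integrable for all large $l$. Hence $\hat K$ decays faster than any power, and $K$ is a smooth function. The bounds and the statement on the support follow from (\ref{outside}). In particular $K$ is integrable, and $\delta_0-K=\Lambda h$ is invisible.
\end{proof}

In the next two lemmas, $k=d$ if $d$ is odd, and $k$ is any odd integer with $k\geq d+1$ if $d$ is even.

\begin{lemma}
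\label{LemSweep}
Let $\tau$ be a compactly supported finite signed measure whose moments of order at most $k$ vanish, and let $\varepsilon>0$. Then there is an integrable function $f\geq-\varepsilon\I_{B_1}$ such that $f-\tau$ is invisible. If $d$ is even, then $f$ can be chosen so that $\|x\|^{d+k}f(x)$ is bounded away from zero and infinity outside $B_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemSweep}]
Let $R\geq1$ be so large that $\tau$ is supported in $B_R$. Put $K_R(x):=R^{-d}K(x/R)$ and $f_R:=\tau*K_R$. Then $\tau-f_R=\tau*(\delta_0-K_R)$ is invisible. The Taylor polynomial of degree $k$ of $y\mapsto K_R(x-y)$ at $y=0$ has $\tau$-integral zero. Bounding the remainder with Lemma~\ref{LemKernel}, we get
\begin{equation}
\label{small}
|f_R(x)|\leq CR^{-d-k-1}(1+\|x\|/R)^{-2d-k-2}\leq\frac{C}{R}\,(R+\|x\|)^{-d-k},
\end{equation}
where $C$ depends on neither $R$ nor $x$. We will take $f$ to be the sum of $f_R$ and an invisible function.

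\smallskip
Case (A): $d$ is even. Let $\psi$ be a smooth probability density supported in $B_{1/2}$, let $l:=(k-d-1)/2$, and put $w:=b^{-1}\Lambda(\Delta^l\psi)$. This function is bounded, integrable and invisible. Since $\Delta^l\|x\|^{-2d-1}$ is a positive multiple of $\|x\|^{-d-k}$, formula (\ref{outside}) gives
$$
w(x)=c\int\|x-y\|^{-d-k}\psi(y)\,dy\qquad\text{for }\|x\|>1/2,
$$
with $c>0$. Thus $0<c_1\leq\|x\|^{d+k}w(x)\leq c_2$ outside $B_1$. Choose first $\eta>0$ with $\eta\sup|w|\leq\varepsilon/2$, and then $R$ with $C/R\leq\min(\varepsilon,\eta c_1)/2$. By (\ref{small}), $f:=f_R+\eta w$ has all the required properties.

\smallskip
Case (B): $d$ is odd. Let $m:=(d+1)/2$. Now $f_R$ is supported in $B_{2R}$, so (\ref{small}) gives $|f_R|\leq v_R:=CR^{-2d-1}\I_{B_{2R}}$. For $0\leq j<m$,
$$
c_j(R):=\int\|x\|^{2j}v_R(x)\,dx=O(R^{2j-d-1})=O(R^{-2}).
$$
The functions $\|x\|^{2j}\I_{B_1}(x)$, $0\leq j<m$, are linearly independent, so they have linear combinations $e_0,\ldots,e_{m-1}$ with $\int\|x\|^{2i}e_j(x)\,dx=\I[i=j]$ for $0\leq i,j<m$. The function
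$$
w_R:=v_R-\sum_{j<m}c_j(R)e_j
$$
is radial, has compact support, and annihilates $\|x\|^{2j}$ for $j<m$. The average of a polyharmonic polynomial over the orthogonal group is a radial polyharmonic polynomial, hence a linear combination of these powers. Therefore $w_R$ annihilates all polyharmonic polynomials, and it is invisible by Lemma~\ref{LemStructure}(i). Finally,
$$
f:=f_R+w_R\geq-\sum_{j<m}c_j(R)e_j\geq-\varepsilon\I_{B_1}
$$
for $R$ large enough.
\end{proof}

The function $w$ of Case~(A) also provides the example announced after Theorem~\ref{ThTail}. Let $P$ be the standard bivariate normal, and let $\alpha_0\in(0,1)$. Take $k=3$, with $\psi$ supported in a ball around the origin on which $\|F_P\|<\alpha_0$. Then $w$ is positive outside this ball, so $Q:=P+\eta w$ is a probability measure for small $\eta>0$, and it has tail index three. By Lemma~\ref{LemFourier}(ii), $g_Q-g_P$ is constant outside the same ball. Hence $\mu_{\alpha,u}(Q)=\mu_{\alpha,u}(P)$ for all $\alpha\geq\alpha_0$ and all $u$.

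\begin{lemma}
\label{LemBuild}
Let $P$ be a probability measure, and let $Q_0$ be a finite nonnegative measure with compact support such that $\int p\,dQ_0<\int p\,dP$ for all $p\in\N_k\setminus\{0\}$. Then there is $Q\in\E(P)$ with $Q\geq Q_0$. If $d$ is even, then $Q$ can be chosen so that, outside a ball, $Q-P$ has a density lying between two positive multiples of $\|x\|^{-d-k}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemBuild}]
Fix a norm on the polynomials of degree at most $k$, and let $\N_k^1$ be the compact set of elements of $\N_k$ with norm one. The sets $\{p\in\N_k^1:\int_{B_s}p\,dP>\int p\,dQ_0\}$ are relatively open, increase with $s$, and cover $\N_k^1$ by monotone convergence. One of them is therefore equal to $\N^1_k$. For this $s$ and for $\varepsilon>0$ small enough, the linear form
$$
\lambda(p):=\int_{B_s}p\,dP-\int p\,dQ_0-\varepsilon\int_{B_1}p(z)\,dz
$$
is positive on $\N_k\setminus\{0\}$.

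We now use the standard separation argument for truncated moment problems. The form $\lambda$ belongs to the convex cone generated by the evaluations $p\mapsto p(z)$, $z\in\R^d$. Otherwise, as the dimension is finite, there would be a nonzero polynomial $p$ of degree at most $k$ with $\lambda(p)\leq0\leq p(z)$ for all $z$. So $\lambda$ is integration against a finitely supported nonnegative measure $\nu$. In other words, the moments of order at most $k$ of
$$
\tau:=P|_{B_s}-Q_0-\varepsilon\I_{B_1}-\nu
$$
vanish. Take $f$ from Lemma~\ref{LemSweep}, and put
$$
Q:=Q_0+\nu+(\varepsilon\I_{B_1}+f)+P|_{\R^d\setminus B_s}.
$$
All four terms are nonnegative, and $Q-P=f-\tau$ is invisible. In particular $Q$ has total mass one, and $Q\in\E(P)$ by Lemma~\ref{LemEquiv}. Outside a ball, $Q-P$ has density $f$, which gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMain}]
(i) Combine Lemmas~\ref{LemRigid} and~\ref{LemEquiv}.

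(ii) Let $k$ be whichever of $d$ and $d+1$ is odd. Nonzero nonnegative polynomials have even degree, so $\N_k=\N_d$. By assumption, $p\mapsto\int p\,dP$ is positive on $\N_k^1$. Being lower semicontinuous, it is bounded away from zero there. For any $z\in\R^d$, Lemma~\ref{LemBuild} thus applies to $Q_0=t\delta_z$ with $t>0$ small, and gives a member of $\E(P)$ with an atom at $z$. A probability measure has only countably many atoms, so $\E(P)$ is uncountable.

By Lemmas~\ref{LemEquiv} and~\ref{LemStructure}(iii), $\int p\,dQ=\int p\,dP$ in $[0,\infty]$ for all $Q\in\E(P)$ and $p\in\N_d$. Hence $\E(P)\subset\D(P)$. The set $\D(P)$ is weakly closed, because $Q\mapsto\int p\,dQ$ is weakly lower semicontinuous for $p\geq0$. It remains to approximate a given $Q\in\D(P)$ in total variation. Fix $\delta\in(0,1)$, choose $r$ with $Q[B_r]\geq1-\delta$, and let $Q_0:=(1-\delta)Q|_{B_r}$. For $p\in\N_d\setminus\{0\}$, the integral $\int p\,dQ_0$ is finite and at most $(1-\delta)\int p\,dP$, while $\int p\,dP\in(0,\infty]$. So $\int p\,dQ_0<\int p\,dP$, and Lemma~\ref{LemBuild} gives $\tilde Q\in\E(P)$ with $\tilde Q\geq Q_0$. Both $Q$ and $\tilde Q$ dominate $Q_0$, whose mass is at least $1-2\delta$. Therefore $\sup_A|Q[A]-\tilde Q[A]|\leq2\delta$.
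\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorSample}]
The polynomials of degree at most $\lfloor d/2\rfloor$ form a space of dimension $n_d$. If $n<n_d$, then some nonzero $q$ in this space vanishes at all the $z_i$. Since $q^2\in\N_d$, the measure $P_n$ is $d$-degenerate.

For the converse, let $A_{d,l}$ be the set of points of $\R^d$ whose coordinates are nonnegative integers with sum at most $l$. It has $\binom{d+l}{d}$ elements. We show by induction on $d+l$ that a nonnegative polynomial $p$ of degree at most $2l$ vanishing on $A_{d,l}$ is zero. This is clear if $l=0$. It also holds if $d=1$, since $p$ then has $l+1$ double roots. In the other cases, the induction hypothesis for $(d-1,l)$ shows that $p$ vanishes on the hyperplane $\{x_d=0\}$. Nonnegativity then gives $p=x_d^2q$ with $q\in\N_{2l-2}$. As $q$ vanishes on $A_{d,l-1}+(0,\ldots,0,1)$, it is zero. Consequently, for $n\geq n_d$, the empirical measure of a sample containing $A_{d,\lfloor d/2\rfloor}$ is not $d$-degenerate.

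Finally, the polynomials of degree at most $d$ form a space of dimension $\binom{2d}{d}$. When sampling from a density, each new observation almost surely lowers the dimension of the subspace vanishing at all observations so far, until this subspace is $\{0\}$. For $n\geq\binom{2d}{d}$, $P_n$ is thus almost surely not $d$-degenerate. In each case, Theorem~\ref{ThMain} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThTail}]
Part~(i) follows from Lemmas~\ref{LemEquiv} and~\ref{LemStructure}(i). Part~(ii) follows in the same way, by integrating the absolute value of the density in Lemma~\ref{LemStructure}(ii).

(iii) Since $Q-P\leq|Q-P|\leq Q+P$, the assumption on $P$ makes the relations $Q[\|z\|>r]\sim cr^{-k}$ and $|Q-P|[\|z\|>r]\sim cr^{-k}$ equivalent. Suppose that they hold for some $Q\in\E(P)$ and $c>0$. Then $k$ is the integer that Lemma~\ref{LemStructure}(ii) associates with $Q-P$. If $k$ were even, $w$ would be an odd function, and the negative part of $Q-P$ would give mass at least $c'r^{-k}$ to $\{\|z\|>r\}$, for some $c'>0$ and all large $r$. This is impossible, since this negative part is at most $P$. If some $p\in\N_{k-1}\setminus\{0\}$ vanished $P$-almost everywhere, then $\int p\,dQ=0$ as well. The measure $Q-P$ would be carried by a Lebesgue null set, which contradicts $w\not\equiv0$.

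Conversely, let $k$ be odd and let $P$ not be $(k-1)$-degenerate. As $\N_k=\N_{k-1}$, Lemma~\ref{LemBuild} applies with $Q_0=0$. It gives $Q\in\E(P)\setminus\{P\}$ for which the exponent in Part~(ii) equals $k$.
\end{proof}

For Theorem~\ref{ThOrder}, we need some estimates that allow for atoms. Part~(ii) of the next lemma is a uniform version of the rate in \cite{GS17}. Put $G^P_j(x):=\int T_j(x,z)\,dP(z)$.

\begin{lemma}
\label{LemExpansion}
Let $P$ have finite moments of order $k\geq2$ and not be concentrated on a line. (i) As $\|x\|\to\infty$, uniformly in $v\in\partial g_P(x)$,
$$
g_P(x)+\int\|z\|\,dP(z)=\sum_{j=0}^kG^P_j(x)+o(\|x\|^{1-k}),\qquad v=\sum_{j=0}^k\nabla G^P_j(x)+o(\|x\|^{-k}).
$$
(ii) For large $\|x\|$ and $v\in\partial g_P(x)$, the quantity $\|x\|^2(1-\|v\|)$ is bounded away from zero and infinity. (iii) There is $c>0$ such that $(v-w)'(x-y)\geq cr^{-3}\|x-y\|^2$ for all $r\geq1$, $x,y\in B_r$, $v\in\partial g_P(x)$ and $w\in\partial g_P(y)$.
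\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemExpansion}]
Since $P[\{x\}]=o(\|x\|^{-k})$, formula (\ref{subdiff}) shows that it is enough to treat $v=F_P(x)$ in (i) and (ii).

(i) We have
$$
\frac{1}{\|x\|}\Big|\|x-z\|-\sum_{j\leq k}T_j(x,z)\Big|+\Big\|S(x-z)-\sum_{j\leq k}\nabla_xT_j(x,z)\Big\|
\leq C\frac{\|z\|^k}{\|x\|^k}\min\Big(1,\frac{\|z\|}{\|x\|}\Big).
$$
For $\|z\|\leq\|x\|/2$ this is Taylor's formula, and otherwise it follows by bounding each term separately. Dominated convergence gives the result.

(ii) Let $Z$ have distribution $P$ and covariance matrix $\Sigma$, and put $U:=S(x-Z)$ and $e:=S(x)$. Then $1-\|F_P(x)\|^2=P[\{x\}]+{\rm E}\|U-{\rm E}U\|^2$. By (\ref{sign}) and dominated convergence, $\|x\|(U-e)+Z-(e'Z)e\to0$ in $L^2$ as $\|x\|\to\infty$. Hence
$$
\|x\|^2(1-\|F_P(x)\|^2)={\rm tr}\,\Sigma-e'\Sigma e+o(1).
$$
The result follows because $\Sigma$ has rank at least two.

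(iii) Choose $\rho$ such that $P|_{B_\rho}$ is not carried by a line. Its scatter matrix then has rank at least two, so $\int_{B_\rho}{\rm dist}(z,\mathcal L)^2dP(z)\geq c_0>0$ for all lines $\mathcal L$. Let $\mathcal L$ be the line through $x\neq y$, parametrized by arc length. Each function $\|z-\cdot\|$ is convex along $\mathcal L$. For $z\in B_\rho\setminus\mathcal L$, its second derivative on the segment $[x,y]$ is at least ${\rm dist}(z,\mathcal L)^2/(r+\rho)^3$. Thus $g_P$ is strongly convex on this segment with modulus $c_0/(r+\rho)^3$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOrder}]
We first show that the moment condition in the theorem is equivalent to
\begin{equation}
\label{sameG}
G^P_j=G^Q_j\qquad\text{for all }j\leq k .
\end{equation}
It implies (\ref{sameG}) because $T_j(x,\cdot)$ is a polynomial of degree $j$, which is polyharmonic for odd $d$. For the converse, note that $G^Q_j-G^P_j=H_j(\partial)\|x\|$, where $H_j(\xi):=\int(-z'\xi)^jd(Q-P)(z)/j!$. If $d$ is even, then (\ref{sameG}) and Lemma~\ref{LemParity} give $H_j=0$, so the moments of order $j$ agree. If $d$ is odd, they show that $\|\xi\|^{d+1}$ divides $H_j$. For any homogeneous polyharmonic $p$ of degree $j$, we then get
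$$
(-1)^j\int p\,d(Q-P)=p(\partial)H_j=H_j(\partial)p=0 .
$$
This suffices, since the homogeneous components of a polyharmonic polynomial are polyharmonic.

Assume (\ref{sameG}). Let $r:=(1-\alpha)^{-1/2}$, $x:=\mu_{\alpha,u}(P)$ and $y:=\mu_{\alpha,u}(Q)$. All estimates below are uniform in $u$. Both $\|x\|$ and $\|y\|$ diverge as $\alpha\to1$, and by Lemma~\ref{LemExpansion}(ii) they are of exact order $r$. We have $\alpha u\in\partial g_Q(y)$, so Lemma~\ref{LemExpansion}(i) gives $\|F_P(y)-\alpha u\|=o(r^{-k})$. Since $\alpha u\in\partial g_P(x)$ and $F_P(y)\in\partial g_P(y)$, Lemma~\ref{LemExpansion}(iii) yields $\|x-y\|=o(r^{3-k})$. This is (\ref{contact}).

Assume now (\ref{contact}). Let $g_P^*(v):=\sup_x\{v'x-g_P(x)\}$. By existence and uniqueness of quantiles, this convex function is finite and differentiable on the open unit ball, with $\nabla g_P^*(\alpha u)=\mu_{\alpha,u}(P)$. Thus $\phi:=g_P^*-g_Q^*$ satisfies $\|\nabla\phi(v)\|=o((1-\|v\|)^{(k-3)/2})$ as $\|v\|\to1$. In particular $\nabla\phi\to0$, so $\phi$ has radial limits, and its oscillation on the sphere of radius $\alpha$ tends to zero. The radial limits are therefore all equal to one constant $c$, and radial integration gives
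$$
\phi(v)=c+o\big((1-\|v\|)^{(k-1)/2}\big).
$$
For large $\|x\|$, let $v:=F_P(x)$. Then $g_P(x)=v'x-g_P^*(v)$ and $g_Q(x)\geq v'x-g_Q^*(v)$. Together with the same relations with $P$ and $Q$ exchanged, this gives
$$
\phi(F_P(x))\leq g_Q(x)-g_P(x)\leq\phi(F_Q(x)).
$$
By Lemma~\ref{LemExpansion}(ii), $g_Q(x)-g_P(x)=c+o(\|x\|^{1-k})$. Since $G_0^P=G_0^Q$, Lemma~\ref{LemExpansion}(i) shows that $\sum_{j=1}^k(G_j^Q-G_j^P)(x)$ equals a constant plus $o(\|x\|^{1-k})$. The $j$th term is homogeneous of degree $1-j$. So the first term is constant, hence zero because it is an odd function, and the other terms vanish one after another. This proves (\ref{sameG}).
\end{proof}

The last proof uses the fact that two gradient fields of equal length have orthogonal sum and difference. This device is familiar from the geomagnetic intensity problem \cite{Bac}.

\begin{proof}[Proof of Theorem~\ref{ThDepth}]
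If $Q\in\E(P)$, then the means agree by Lemmas~\ref{LemEquiv} and~\ref{LemStructure}(iii), and $F_P=F_Q$ outside a ball by (\ref{subdiff}).

For the converse, put $g:=g_P+g_Q$ and $h:=g_P-g_Q$. The quantity $\|z-x\|-\|x\|+S(x)'z$ is bounded by $2\|z\|$ in absolute value and tends to zero as $\|x\|\to\infty$. Since the means agree, $h(x)$ tends to a constant $c$ as $\|x\|\to\infty$. The convex function $g$ has compact sublevel sets. Choose $t_0>\min g$ so large that the depths agree on $V:=\{g>t_0\}$, and let $A$ be the countable set of atoms of $P+Q$. At every point of $V\setminus A$, both $g$ and $h$ are differentiable and
\begin{equation}
\label{orth}
(\nabla h)'\nabla g=\|F_P\|^2-\|F_Q\|^2=0 .
\end{equation}

The set-valued map $\partial g$ is upper semicontinuous, and its values are nonempty compact convex subsets of $B_2$. By the existence theorem for such differential inclusions \cite[Chapter~2, Section~1]{AC}, for each $x\in V$ there is a Lipschitz curve $\gamma:[0,\infty)\to\R^d$ with $\gamma(0)=x$ and $\dot\gamma\in\partial g(\gamma)$ almost everywhere. The derivative of $g\circ\gamma$ is $\|\dot\gamma\|^2$ almost everywhere, so $\gamma$ stays in $V$. On each compact set $\{t_0\leq g\leq t_1\}$, the subgradients of $g$ are bounded away from zero. Hence $g(\gamma(t))\to\infty$ and $\|\gamma(t)\|\to\infty$. If $\gamma$ avoids $A$, then $h\circ\gamma$ is constant by (\ref{orth}), and so $h(x)=c$.

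If $\gamma$ meets some $z\in A$, then reversing time shows that $x$ lies on a solution of $\dot\zeta\in-\partial g(\zeta)$ with $\zeta(0)=z$. By monotonicity of $\partial g$, the distance between two such solutions is nonincreasing, so the solution is unique. These points $x$ therefore lie on countably many Lipschitz curves, which form a Lebesgue null set because $d\geq2$. By continuity, $h=c$ on all of $V$. Thus $Q-P$ is invisible, and $Q\in\E(P)$ by Lemma~\ref{LemEquiv}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)

\bibitem{Bac} Backus, G.E.: Non-uniqueness of the external geomagnetic field determined by surface intensity measurements. J. Geophys. Res. \textbf{75}, 6339--6341 (1970)

\bibitem{Cha} Chaudhuri, P.: On a geometric notion of quantiles for multivariate data. J. Amer. Statist. Assoc. \textbf{91}, 862--872 (1996)

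\bibitem{GS15} Girard, S., Stupfler, G.: Extreme geometric quantiles in a multivariate regular variation framework. Extremes \textbf{18}, 629--663 (2015)

\bibitem{GS17} Girard, S., Stupfler, G.: Intriguing properties of extreme geometric quantiles. REVSTAT \textbf{15}, 107--139 (2017)

\bibitem{GK} Gonz\'alez-Sanz, A., Konen, D.: Spatial depth characterizes probability measures. arXiv:2607.04375 (2026)

\bibitem{Kol} Koltchinskii, V.I.: M-estimation, convexity and quantiles. Ann. Statist. \textbf{25}, 435--477 (1997)

\bibitem{Kon} Konen, D.: PDE characterisation of geometric distribution functions and quantiles. Bernoulli \textbf{31} (2025). arXiv:2208.11551

\bibitem{KR} Kounchev, O., Render, H.: Polyharmonicity and algebraic support of measures. Hiroshima Math. J. \textbf{37}, 25--44 (2007)

\bibitem{PV} Paindaveine, D., Virta, J.: On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions. In: Daouia, A., Ruiz-Gazen, A. (eds.) Advances in Contemporary Statistics and Econometrics. Springer, Cham (2021). arXiv:2001.10877

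\bibitem{Ren} Render, H.: Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. Duke Math. J. \textbf{142}, 313--352 (2008)

\bibitem{Rie} Riesz, M.: Int\'egrales de Riemann--Liouville et potentiels. Acta Sci. Math. (Szeged) \textbf{9}, 1--42 (1938)

\bibitem{SKV23} Singha, S., Kratz, M., Vadlamani, S.: Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths. arXiv:2306.10789 (2023)

\bibitem{SKV26} Singha, S., Kratz, M., Vadlamani, S.: Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347 (2026)

\end{thebibliography}

\end{document}
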